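# Synchronization of homogeneous Lipschitz agents in prime form over uniformly jointly connected networks by randomized output coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical agents in prime form, with a globally Lipschitz nonlinearity, that exchange scalar outputs over a directed network with bounded measurable weights. We prove that uniform joint connectivity suffices to synchronize them almost surely, at any prescribed exponential rate. No dwell time is required, the graph may be disconnected at every instant, and the Lipschitz constant may be arbitrarily large. The coupling is linear and memoryless. The agents share a clock, each one draws the gains of its incoming links at random, and the network is assumed not to depend on the draws. No deterministic protocol that leaves isolated agents uncontrolled achieves the same.

When each agent measures only the weighted sum of its relative outputs, the conclusion holds, with shared draws, in two cases: cut-balanced uniformly jointly connected networks, and directed networks having a uniform spectral gap for a positive fraction of every time window. With this measurement, open-loop random gains fail on general jointly connected directed networks.

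## I. Introduction

A basic question about networks of identical systems is how little communication they need in order to synchronize. For integrators the answer is classical [1]: it is enough that the graph obtained by integrating the link weights over time windows of fixed length be connected. This *uniform joint connectivity* involves no dwell time and allows a graph that is never connected. When the trajectories of isolated agents diverge exponentially, as they do for chaotic oscillators, the available results ask for more. Linear agents over jointly connected undirected graphs with a dwell time are treated in [2], [3], provided that their instability is below a threshold set by the switching graph. Lipschitz agents with full-state coupling are treated in [4] under additional conditions. Arbitrary rates are obtained in [5], for a class of distributed observers, when strongly connected graphs recur with a dwell time. Tracking of a fixed leader over finitely many disconnected topologies is obtained in [6] by transforming the network. Our starting point is the work of Casadei, Marconi and Isidori [7], [8]. They show that the high-gain output coupling of [9] synchronizes nonlinear agents in prime form if disconnections have bounded length and connected topologies have a sufficiently large average dwell time.

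Two known obstructions suggest that such extra hypotheses are unavoidable. First, a constant gain cannot impose an arbitrary decay rate on a planar system whose loop is only known to be closed for a small fraction of the time [10]. Second, when the root of a directed graph keeps changing, the contraction rate of every deterministic consensus algorithm is limited [11].

In this paper we show that randomizing the gains removes both obstructions. The agents of [7] can be synchronized at any rate under the connectivity condition of [1] alone, by a memoryless linear coupling of their scalar outputs (Proposition 2). The gain vector is that of [7], [9], but it is applied to a random link, during a random short interval, with a random time scale and a random amplitude. We then consider the more restrictive measurement of [7], a single weighted sum per agent. For it we remove the dwell time on directed networks, and also the need for connected topologies on cut-balanced networks (Proposition 3). Propositions 4 and 5 show that the randomness, and the additional hypotheses of Proposition 3, cannot simply be dropped. Throughout, the network is arbitrary but does not react to the draws.

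Several ingredients have precedents. Random transmission times are used in [12] to protect consensus of integrators from jamming. Arbitrary almost sure rates are obtained in [13] when the switching, rather than the controller, is random. Agreement by random copying is the mechanism of the voter model [14]. Lemma 3 uses the weighted order statistics of Hendrickx and Tsitsiklis [15], and Proposition 4 adapts the valency argument of [11]. The principle that a bounded signal is irregular at only a few scales is known as quantitative differentiation [16]. What is new here is its use to show that a random high-gain burst is rarely harmful, whatever the switching signal, while it produces an exponentially accurate copy with a probability that stays bounded below.

## II. Basic facts and problem statement

Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$, be the set of nodes. A *network* is a family of measurable functions $a_{kj}:[0,\infty)\to[0,\bar a]$ with $a_{kk}=0$. There is a link from $j$ to $k$ at time $t$ if $a_{kj}(t)>0$. A directed graph is *connected* if it has a *root*, that is, a node from which all the others can be reached.

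The Laplacian $L(t)$ has entries $\ell_{kj}=-a_{kj}$ for $k\ne j$ and $\ell_{kk}=\sum_ja_{kj}$. It acts on the differences $z_k-z_1$ through the matrix $\tilde L=(\ell_{kj}-\ell_{1j})_{k,j\ge2}$. The following is well known (see [17]; the inequality follows from Gershgorin's theorem).

**Proposition 1.** *The eigenvalues of $\tilde L$ are those of $L$ with one zero removed. Each of them satisfies $\operatorname{Re}\varsigma\ge|\varsigma|^2/(2N\bar a)$, and they are all nonzero if and only if the graph is connected.* ◁

For a family of vectors $(v_k)$ and $A\subset\mathcal V$, put $\operatorname{osc}_Av=\max_{k,j\in A}|v_k-v_j|$, with value $0$ if $A$ is empty. The transition matrices of $\dot z=-L(t)z$ are stochastic, whatever the size of the weights. Hence they preserve order and increase neither the maximum norm nor $\operatorname{osc}_{\mathcal V}$.

The agents are
$$\dot w_k=s(w_k)+u_k,\qquad y_k=Cw_k,\qquad w_k,u_k\in\mathbb R^d,\quad y_k\in\mathbb R. \tag{1}$$
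We write $\Delta_A=\operatorname{osc}_Aw$ and $\Delta=\Delta_{\mathcal V}$. We consider the *link-wise* law
$$u_k=\sum_jK_{kj}(t)\,a_{kj}(t)\,(y_j-y_k), \tag{2}$$
and the *node-wise* law
$$u_k=K_k(t)\,\nu_k,\qquad \nu_k=\sum_ja_{kj}(t)\,(y_j-y_k). \tag{3}$$
The first requires an agent to tell its incoming links apart. The second uses only the measurement of [7]. Neither requires knowledge of the weights or of the agent's own output.

Given $T>0$, the intervals $[nT,(n+1)T)$, $n\ge0$, are called *windows*. A *random schedule* selects the gains in each window from a fixed finite list of piecewise constant functions, with a fixed probability law and independently from window to window. The network does not depend on these draws.

We say that a schedule *synchronizes at rate $\lambda$* over a class of networks if the following two properties hold.

- For every network in the class there is an almost surely finite random variable $\Gamma$ such that all solutions satisfy
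$$\Delta(t)\le\Gamma e^{-\lambda t}\Delta(0),\qquad t\ge0. \tag{4}$$
- There are $p\in(0,1]$ and $\bar\Gamma$, common to the whole class, such that if measurable disturbances of norm at most $\bar\xi$ are added to the state equations in (1), then
$$\mathbb E\,\Delta(t)^p\le\bar\Gamma\big(e^{-p\lambda t}\Delta(0)^p+\bar\xi^{\,p}\big),\qquad t\ge0. \tag{5}$$

## III. Main assumptions

The agents have the structure considered in [7].

**Assumption 1.** The vector field is
$$s(w)=Sw+B\phi(w), \tag{6}$$
where $S$ is the $d\times d$ upper shift matrix, $B=(0\ \cdots\ 0\ 1)^T$, $C=(1\ 0\ \cdots\ 0)$, and $\phi$ is globally Lipschitz with constant $\bar\phi$.

Up to a change of coordinates, this includes every observable single-output linear system. The function $s$ is Lipschitz with constant $\bar s=1+\bar\phi$. Thus $\Delta_A$ grows by at most $e^{\bar st}$ over a time $t$ in which the agents of $A$ are uncontrolled.

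Our main hypothesis on the network is uniform joint connectivity.

**Assumption 2.** There are $T,\mu>0$ such that, in every window, the links $j\to k$ with $\int a_{kj}\,dt\ge\mu$ form a connected graph. The root may change from window to window.

The next two hypotheses are used only for the node-wise law. The first is the cut balance of [15]. It holds with $\chi=1$ for undirected and for weight-balanced networks.

**Assumption 3.** There is $\chi\ge1$ such that, for all $t$ and all $A\subset\mathcal V$,
$$\sum_{k\notin A,\,j\in A}a_{kj}(t)\le\chi\sum_{k\in A,\,j\notin A}a_{kj}(t). \tag{7}$$

**Assumption 4.** There are $T,\mu>0$ and $\rho\in(0,1]$ such that every window contains a set of times of measure at least $\rho T$ at which all eigenvalues of $\tilde L(t)$ have real part at least $\mu$.

The network hypotheses of [7] imply Assumption 4 for any positive average dwell time $\tau_a$. Indeed, let $T_0$ bound the length of the disconnections and let $N_0$ be the chatter bound. A window that meets $n$ disconnected intervals is connected for a time at least $\max\{T-nT_0,\ \tau_a(n-2-N_0)\}$. For large $T$ this is bounded below by a positive number independent of $n$.

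## IV. Main results

As in [7], [9], let $P$ be the positive definite solution of
$$SP+PS^T-2PC^TCP+I=0, \tag{8}$$
and put $K_0=PC^T$, $\beta=CK_0>0$ and $D_g=\operatorname{diag}(g,g^2,\dots,g^d)$.

The design parameters are positive integers $m_1,m_2,R$, a number $M\ge T$, and positive numbers $\kappa_{ih}$. The $R^h$ equal half-open intervals into which a window can be divided are said to have *level* $h$. A *burst* is drawn as follows. Choose $i\in\{1,\dots,m_1\}$ and $h\in\{1,\dots,m_2\}$ uniformly and independently, and then choose uniformly an interval $\mathcal I$ of level $h$. The gain of the burst is zero outside $\mathcal I$, and on $\mathcal I$ it equals
$$\kappa D_gK_0,\qquad \kappa=\kappa_{ih},\qquad g=M/|\mathcal I|=MR^h/T. \tag{9}$$
We use three schedules. In each window:

- **(S1)** Every agent $k$, independently of the others, draws a burst and an independent uniform node $j(k)\in\mathcal V$. In (2), it takes $K_{k\,j(k)}$ equal to the gain of its burst and its other gains equal to zero. If $j(k)=k$, the agent is idle.
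- **(S2)** One burst is drawn for all agents. Each agent tosses an independent fair coin to decide whether its gain in (3) is that of the burst or zero.
- **(S3)** One burst is drawn, and all agents use its gain in (3).

**Proposition 2.** *Let Assumption 1 hold and let $\lambda>0$. There are design parameters, depending only on $\lambda,N,d,\bar\phi,\bar a,T,\mu$, for which (S1) synchronizes at rate $\lambda$ over the networks satisfying Assumption 2.* ◁

**Proposition 3.** *Let Assumption 1 hold and let $\lambda>0$. In each of the following cases there are design parameters, depending only on $\lambda,N,d,\bar a$ and the constants in the assumptions, for which the schedule synchronizes at rate $\lambda$:*

*(i) schedule (S2), over the networks satisfying Assumptions 2 and 3;*

*(ii) schedule (S3), over the networks satisfying Assumption 4.* ◁

Suppose in addition, as in [7], that the agent is input-to-state stable relative to a compact invariant set $W$. By (4), $|u_k(t)|$ is at most a constant times $\Gamma e^{-\lambda t}\Delta(0)$. Hence, almost surely, the set $\{w_1=\dots=w_N\in W\}$ is stable and globally attractive for solutions starting at time zero.

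In the proofs, $c$ denotes positive constants that depend only on $N,d,\bar a$ and the constants in the assumptions. They do not depend on the design parameters.

### A. Preliminaries

It is enough to obtain a contraction in logarithmic mean.

**Lemma 1.** *Suppose there are $n_1\in\mathbb N$ and $\bar X\ge1$ with the following property. For every network in the class and every group of $n_1$ consecutive windows, there is a function $X$ of the draws in that group such that*
$$|X|\le\bar X,\qquad \mathbb EX\le-\lambda n_1T-1,$$
*and $\Delta$ is multiplied by at most $e^X$ across the group along every solution. Then the schedule synchronizes at rate $\lambda$.*

*Proof.* The variables $X_1,X_2,\dots$ of successive disjoint groups are independent and uniformly bounded. By the strong law of large numbers, almost surely $X_1+\dots+X_n\le-\lambda n_1Tn$ for all large $n$. The gains are bounded, so $\Delta$ grows by a bounded factor within a group. This gives (4).

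Take $p=\bar X^{-2}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{pX}\le1+p(\mathbb EX+1)\le e^{-p\lambda n_1T}.$$
The closed loop is globally Lipschitz, uniformly in the draws and in the network. Therefore the disturbances acting during one group add at most $c'\bar\xi$ to $\Delta$, with $c'$ depending on the schedule. It follows that
$$\Delta(nn_1T)\le e^{X_1+\dots+X_n}\Delta(0)+c'\bar\xi\sum_{l=1}^ne^{X_{l+1}+\dots+X_n}.$$
Raising to the power $p\le1$, using subadditivity and taking expectations gives (5). ∎

On an interval starting at $t_0$, and for a given $g\ge1$, we use the scaled variables
$$\tau=g(t-t_0),\qquad x_k=D_g^{-1}w_k,\qquad z_k=Cx_k=y_k/g.$$
With a prime denoting $d/d\tau$,
$$x_k'=Sx_k+r(x_k)+g^{-1}D_g^{-1}u_k,\qquad r(x)=g^{-d-1}B\phi(D_gx), \tag{10}$$
and $r$ is Lipschitz with constant $\bar\phi/g$. A burst lasts $M$ units of scaled time. The next lemma bounds the damage that a burst can do, independently of its amplitude.

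**Lemma 2.** *There is $c_0>0$, depending only on $d$ and $\bar\phi$, with the following property. Suppose that, on an interval starting at $t_0$,*
$$u_k=D_{g_k}K_0\sum_j\tilde a_{kj}(t)(y_j-y_k),$$
*with constants $0<g_k\le g$ and any integrable weights $\tilde a_{kj}\ge0$. Then*
$$\operatorname{osc}_{\mathcal V}x(\tau)\le ce^{c_0\tau}\operatorname{osc}_{\mathcal V}x(0),\qquad \Delta(t)\le cg^{d-1}e^{c_0g(t-t_0)}\Delta(t_0). \tag{11}$$

*Proof.* Let $\hat x$ be the uncontrolled solution of (10) starting from $x_1(0)$. Let $\hat K_k$ be the vector $D_g^{-1}D_{g_k}K_0$ divided by its first entry. Then $C\hat K_k=1$ and $|\hat K_k|\le|K_0|/\beta$. Write $x_k-\hat x=\tilde z_k\hat K_k+\tilde\eta_k$ with $C\tilde\eta_k=0$.

The control does not appear in $\tilde\eta_k'$. In $\tilde z_k'$ it appears as a nonnegative combination of the differences $\tilde z_j-\tilde z_k$, and this part of the equation has stochastic transition matrices. All other terms are bounded by a constant, depending only on $d$ and $\bar\phi$, times $|x_k-\hat x|$. Variation of constants and Gronwall's inequality, applied to $\max_k|\tilde z_k|+\max_k|\tilde\eta_k|$, give the first bound. The second follows from $\|D_g\|\,\|D_g^{-1}\|=g^{d-1}$. ∎

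We also need a contraction estimate that holds for weights of any size and allows some agents to be inactive.

**Lemma 3.** *There are $q\in(0,1)$ and $n_0\in\mathbb N$, depending only on $N$ and $\chi$, with the following property. Let $\mathcal C,J\subset\mathcal V$, and let $b_{kj}\ge0$ be integrable weights satisfying (7) on the node set $\mathcal C$. Consider $n_0$ consecutive intervals, on each of which the pairs with $\int(b_{kj}+b_{jk})\ge1$ form a connected undirected graph on $\mathcal C$. Then the transition matrix $\Psi$ of*
$$z_k'=\mathbf 1_J(k)\sum_{j\in\mathcal C}b_{kj}(z_j-z_k),\qquad k\in\mathcal C,$$
*across these intervals satisfies*
$$\operatorname{osc}_{\mathcal C}\Psi z\le q\operatorname{osc}_{\mathcal C}z+\operatorname{osc}_{\mathcal C\setminus J}z. \tag{12}$$

*Proof.* We may assume $n=|\mathcal C|\ge2$. Put $\gamma_l=(2\chi)^{-l}$ and $q=1-\gamma_N/2$. We first show that $\Psi\mathbf 1_A\le q$ entrywise whenever $A\subset J\cap\mathcal C$ and $A\ne\mathcal C$.

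The solution starting from $\mathbf 1_A$ has entries in $[0,1]$ and vanishes outside $J$. Let $U=\sum_k\gamma_{\pi(k)}z_k$, where $\pi(k)$ is the rank of $z_k$ in decreasing order. Since $U$ is the maximum of these sums over all permutations, $U'=\sum_k\gamma_{\pi(k)}z_k'$ almost everywhere.

For $v\in[0,1)$ let $A_v=\{k:z_k>v\}\subset J$, and put
$$\mathrm{in}_v=\sum_{k\in A_v,\,j\notin A_v}b_{kj},\qquad \mathrm{out}_v=\sum_{k\notin A_v,\,j\in A_v}b_{kj}\le\chi\,\mathrm{in}_v.$$
Using $z_j-z_k=\int_0^1(\mathbf 1_{A_v}(j)-\mathbf 1_{A_v}(k))\,dv$, we obtain
$$U'\le\int_0^1\big(\gamma_{|A_v|+1}\,\mathrm{out}_v-\gamma_{|A_v|}\,\mathrm{in}_v\big)dv\le-\frac{\gamma_N}{2}\int_0^1\mathrm{in}_v\,dv\le-\frac{\gamma_N}{2+2\chi}\,\mathcal D,$$
where
$$\mathcal D=\int_0^1(\mathrm{in}_v+\mathrm{out}_v)\,dv=\sum_{k,j}b_{kj}|z_k-z_j|.$$
In particular $U\le\gamma_1+\dots+\gamma_{n-1}$ at all times. Since $U\ge(\gamma_1+\dots+\gamma_n)\min z$ and $\sum_l\gamma_l\le1$, we have $\min z\le1-\gamma_N$ at all times.

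Suppose that $\max z>q$ at the final time. As $\max z$ is nonincreasing, $\operatorname{osc}_{\mathcal C}z\ge\gamma_N/2$ throughout. Put $\delta=\gamma_N/(4N)$. At the start of each of the $n_0$ intervals, some pair with $\int(b_{kj}+b_{jk})\ge1$ has $|z_k-z_j|\ge2\delta$. If this difference stays above $\delta$ on the interval, then $\int\mathcal D\ge\delta$ there. If it falls to $\delta$, the same bound holds because $|z_k'|+|z_j'|\le\mathcal D$. Thus $U$ loses at least $\gamma_N\delta/(2+2\chi)$ on each interval. Since $0\le U\le1$, this is impossible for $n_0>(2+2\chi)/(\gamma_N\delta)$, and the claim follows.

Now let $z$ be arbitrary. Let $v\le\max z$ be such that $A=\{k:z_k>v\}$ is contained in $J$ and differs from $\mathcal C$. From $z\le v+(\max z-v)\mathbf 1_A$ we get
$$\max\Psi z-v\le q(\max z-v).$$
If $\mathcal C\subset J$, take $v=\min z$ and use $\min\Psi z\ge v$. Otherwise take $v=\max_{\mathcal C\setminus J}z$, do the same for $-z$, and add the two inequalities. In both cases (12) follows. ∎

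### B. Proof of Propositions 2 and 3(i)

From now on, $q$ and $n_0$ are the constants of Lemma 3 for $\chi+1$ in place of $\chi$. For Proposition 2 we take $\chi=1$.

We first study one burst, on $\mathcal I=[t_0,t_1)$, over a network satisfying Assumption 3. The agents of a set $J$ apply it through (3), and the others are uncontrolled. Put $b_{kj}(\tau)=\kappa\beta a_{kj}(t)$.

Let $M$ be a multiple of a number $\theta>0$, to be fixed in Lemma 4. Divide $[0,M]$ into *steps* of length $\theta$, and each step into $n_0$ equal *cells*. Let $G$ be the undirected graph whose edges are the pairs with
$$\int_0^M(b_{kj}+b_{jk})\,d\tau>e^{-2c_0M}.$$
A cell is *deficient* if some edge of $G$ has $\int(b_{kj}+b_{jk})\,d\tau<1$ on it. A step is *bad* if it contains a deficient cell. The burst is *$\varepsilon$-regular* if at most a fraction $\varepsilon$ of its steps are bad. These notions depend neither on $J$ nor on the state.

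**Lemma 4.** *There are positive $\theta,\sigma,c_1,g_0$, depending only on $N,d,\bar\phi,\chi$, such that every $\varepsilon$-regular burst with $g\ge g_0$ satisfies*
$$\Delta(t_1)\le\Lambda\,\Delta(t_0), \tag{13}$$
$$\Delta_{\mathcal C}(t_1)\le\Lambda\big(e^{-\sigma M}\Delta(t_0)+\Delta_{\mathcal C\setminus J}(t_0)\big) \tag{14}$$
*for every connected component $\mathcal C$ of $G$, where $\Lambda=c(1+M)g^{d-1}e^{c_1\varepsilon M}$.*

*Proof.* Let $\Pi=I-K_0C/\beta$ and $\eta_k=\Pi x_k\in\ker C$, so that $x_k=\eta_k+K_0z_k/\beta$. With $f_k=C(Sx_k+r(x_k))$, equation (10) takes the usual relative-degree-one form
$$z_k'=\mathbf 1_J(k)\sum_jb_{kj}(z_j-z_k)+f_k,\qquad \eta_k'=\Pi\big(Sx_k+r(x_k)\big). \tag{15}$$
Let $Q=P^{-1}$, $|\eta|_Q^2=\eta^TQ\eta$ and $\sigma=\min\{c_0,\lambda_{\min}(Q)/8\}$. By (8), $QS+S^TQ=2C^TC-Q^2$, and $QK_0=C^T$. Hence, for $\eta\in\ker C$,
$$\eta^TQ\Pi S\eta=\eta^TQS\eta=-\tfrac12|Q\eta|^2\le-4\sigma|\eta|_Q^2.$$
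Fix a component $\mathcal C$, and put $Z=\operatorname{osc}_{\mathcal C}z$ and $H=\max_{k,j\in\mathcal C}|\eta_k-\eta_j|_Q$. Since $r$ has Lipschitz constant $\bar\phi/g$, there are $g_0\ge1$ and $c_2>0$ such that, for $g\ge g_0$ and almost all $\tau$,
$$H'\le-3\sigma H+c_2Z,\qquad \operatorname{osc}_{\mathcal C}f\le c_2(Z+H). \tag{16}$$

Next we isolate $\mathcal C$ from the other components. Let $\omega(\tau)$ be the sum of the weights $b_{kj}$ that join different components, so that $\int_0^M\omega\le N^2e^{-2c_0M}$. For distinct $k,j\in\mathcal C$ put $b^\circ_{kj}=b_{kj}+\omega$. Restricting a cut to $\mathcal C$ removes at most $\omega$ from the sum on the right of (7). Passing to $b^\circ$ then adds the same amount, at least $\omega$, to both sums of every nontrivial cut. Hence $b^\circ$ satisfies (7) on $\mathcal C$ with constant $\chi+1$.

For $k\in\mathcal C$ we can write
$$z_k'=\mathbf 1_J(k)\sum_{j\in\mathcal C}b^\circ_{kj}(z_j-z_k)+f_k+e_k,\qquad |e_k|\le N\omega\operatorname{osc}_{\mathcal V}z.$$
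With $\Xi=\operatorname{osc}_{\mathcal V}x(0)$, Lemma 2 gives
$$\Omega:=\int_0^M\max_{k\in\mathcal C}|e_k|\,d\tau\le ce^{-c_0M}\Xi\le ce^{-\sigma M}\Xi.$$
If $\Psi$ is the stochastic transition matrix associated with $b^\circ$ and $J$, then on $\mathcal C$
$$z(\tau)=\Psi(\tau,\tau_0)z(\tau_0)+\int_{\tau_0}^\tau\Psi(\tau,v)\big(f(v)+e(v)\big)\,dv. \tag{17}$$

We now estimate one step. Let $Z_l,H_l$ be the values at the start of step $l$, let $\Omega_l$ be the contribution of that step to $\Omega$, and let $F=\max_{[0,M]}\operatorname{osc}_{\mathcal C\setminus J}z$. Take $\theta\le1/(2c_2)$. By (16), (17) and Gronwall's inequality, throughout the step
$$Z+H\le3(Z_l+H_l+2\Omega_l),\qquad Z\le Z_l+3c_2\theta(Z_l+H_l)+c\,\Omega_l.$$
Put $q_l=1$ if the step is bad and $q_l=q$ otherwise. In the latter case Lemma 3 applies to its cells. Thus
$$\begin{aligned}
Z_{l+1}&\le q_lZ_l+3c_2\theta(Z_l+H_l)+F+c\,\Omega_l,\\
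H_{l+1}&\le e^{-3\sigma\theta}H_l+c_2\theta Z_l+3c_2^2\theta^2(Z_l+H_l)+c\,\Omega_l.
\end{aligned}$$
Let $V=H+\gamma Z$ with $\gamma=\sigma/(3c_2)$. In the resulting bound for $V_{l+1}$, the coefficient of $H_l$ is $1-2\sigma\theta+O(\theta^2)$ and that of $\gamma Z_l$ is $q_l+O(\theta)$. We can therefore fix $\theta$ and $c_1$ so that
$$V_{l+1}\le e^{-\sigma\theta}V_l+c(F+\Omega_l)$$
on steps that are not bad, and the same holds with $e^{(c_1-\sigma)\theta}$ in place of $e^{-\sigma\theta}$ on bad steps. There are at most $\varepsilon M/\theta$ bad steps. Iterating, and using the bound on $\Omega$, we get
$$\operatorname{osc}_{\mathcal C}x(\tau)\le ce^{c_1\varepsilon M}\big(e^{-\sigma\tau}\Xi+F\big),\qquad 0\le\tau\le M. \tag{18}$$
Now $\Xi\le\Delta(t_0)/g$ and $\Delta_{\mathcal C}\le g^d\operatorname{osc}_{\mathcal C}x$. Moreover $F\le e^{\bar sT}\Delta_{\mathcal C\setminus J}(t_0)/g$, because the agents outside $J$ are uncontrolled. This proves (14).

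For (13) we bound the integral of the control. By (15),
$$\int_{t_0}^tu_k=\frac{D_gK_0}{\beta}\Big(z_k(\tau)-z_k(0)-\int_0^\tau f_k\Big).$$
Let $\mathcal C$ be the component of $k$. Since $\Psi$ is stochastic, (17) shows that the term in parentheses is bounded in absolute value by $Z(0)+\int_0^M\operatorname{osc}_{\mathcal C}f+\Omega$. By (16) and (18),
$$\Big|\int_{t_0}^tu_k\Big|\le c(1+M)g^{d-1}e^{c_1\varepsilon M}\Delta(t_0)$$
for all $k$ and $t\in\mathcal I$. Gronwall's inequality, applied to the integral form of (1), yields (13). ∎

We now choose
$$m_1=m_2=m,\qquad R=n_0M/\theta,\qquad \kappa_{ih}=\frac{e^{2c_0Mi}}{\beta g}, \tag{19}$$
with $g$ as in (9). The cells of a burst of level $h$ are then intervals of level $h+1$. The next lemma takes the place of a dwell-time condition. Its lower bound on $m$ depends neither on $M$ nor on the network.

**Lemma 5.** *For every network and every window the following hold.*

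*(a) If $m\ge n_0N^2/\varepsilon^2$, the burst is $\varepsilon$-regular with probability at least $1-\varepsilon$.*

*(b) If $R^me^{-2c_0M}\le\mu/2$, a pair with $\int(a_{kj}+a_{jk})\,dt\ge\mu$ over the window is an edge of $G$ with probability at least $\pi_0=\mu/(4\bar aT)$.*

*Proof.* Fix a pair $\{k,j\}$, and call $\int(a_{kj}+a_{jk})\,dt$ over an interval the *mass* of that interval. Put $\delta_i=e^{-2c_0Mi}$. By (19), the pair is an edge of $G$ if and only if $\mathcal I$ has mass greater than $\delta_{i+1}$. In that case it makes a cell deficient if and only if the cell has mass less than $\delta_i$.

(a) We may generate $\mathcal I$ by drawing a uniform time $t$ in the window, independently of $(i,h)$, and taking the interval of level $h$ that contains $t$. The cell containing $t$ is then uniform among the cells of $\mathcal I$.

Fix $t$, and let $\psi_h$ be the mass of the interval of level $h$ containing it. This is nonincreasing in $h$. Call $(i,h)$ *critical* if $\psi_h>\delta_{i+1}$ and $\psi_{h+1}<\delta_i$. If $(i,h)$ is critical and $1\le l<h$, then
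$$\psi_{h-l+1}\ge\psi_h>\delta_{i+1}\ge\delta_{i+l},$$
so $(i+l,h-l)$ is not critical. Each line $i+h=\text{const}$ thus contains at most one critical point, and fewer than $2m$ of the $m^2$ points are critical.

Averaging over $t$ and summing over the pairs, the expected fraction of deficient cells is at most $N^2/m$. The expected fraction of bad steps is therefore at most $n_0N^2/m\le\varepsilon^2$. Markov's inequality gives (a).

(b) Given $(i,h)$, let $\pi$ be the fraction of intervals of level $h$ with mass greater than $\delta_{i+1}$. Then $\mu\le2\bar aT\pi+R^h\delta_{i+1}\le2\bar aT\pi+\mu/2$. ∎

We next describe one full window. A superscript $+$ denotes the value at its end, and its absence the value at its start. We may assume $\mu\le\bar aT$, since otherwise no network satisfies Assumption 2.

**Lemma 6.** *Consider (S1), or (S2) under Assumption 3. There are $p_0,c_3>0$, independent of the design parameters and of $\varepsilon$, with the following property. Let $0<\varepsilon\le\pi_0/(4N)$ and $m\ge n_0N^2/\varepsilon^2$, let $M\in\theta\mathbb N$ be large enough, and put $\bar\Lambda=e^{c_3\varepsilon M}$. Then for every network and window there is an event $\mathcal R$, of probability at least $1-c_3\varepsilon$, such that:*

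*(a) $\Delta^+\le\bar\Lambda\Delta$ on $\mathcal R$, and $\Delta^+\le\bar\Lambda e^{c_3M}\Delta$ always.*

*(b) Let $A\subset\mathcal V$ be nonempty. Let $A'=A$, or let $A'=A\cup\{k\}$, where $k\notin A$ and $\int a_{kj}\,dt\ge\mu$ over the window for some $j\in A$. Then, on a subevent of $\mathcal R$ of probability at least $p_0$,*
$$\Delta^+_{A'}\le\bar\Lambda\big(\Delta_A+e^{-\sigma M}\Delta\big). \tag{20}$$

*These events are determined by the draws in the window, and the inequalities hold for all solutions.*

*Proof.* For fixed $m$, both $R^m$ and the largest value $MR^m/T$ of $g$ are polynomial in $M$. Hence, for large $M$, we have $g\ge g_0$, the hypothesis of Lemma 5(b) holds, and any fixed power of $c(1+M)g^{d-1}$ is at most $e^{\varepsilon M}$. Free motion contributes at most a factor $e^{\bar sT}$.

For (S2), let $\mathcal R$ be the event that the burst is $\varepsilon$-regular. Part (a) follows from Lemma 5(a), (13) and (11). For (b), require in addition that $J=\mathcal V\setminus A$ and, if $A'\ne A$, that $\{k,j\}$ be an edge of $G$. This has probability at least $2^{-N}(\pi_0-\varepsilon)$. The agents of $A$ then move freely. If $A'\ne A$, the nodes $k$ and $j$ lie in one component $\mathcal C$, and $\mathcal C\setminus J\subset A$. So (14) and the triangle inequality give (20).

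For (S1), condition on the nodes $j(k)$. Associate with agent $k$ the auxiliary network whose only weights are $a'_{k\,j(k)}=a'_{j(k)\,k}=a_{k\,j(k)}$. It satisfies Assumption 3 with $\chi=1$. While $k$ is the only agent in action, the closed loop coincides with the one given by (3) on this network with $J=\{k\}$.

Let $\mathcal R$ be the event that the $N$ burst intervals are disjoint and that each burst is $\varepsilon$-regular for its auxiliary network. Two intervals can meet only if they lie in the same interval of level one, which has probability $1/R$. So $\mathcal R$ fails with conditional probability at most $N\varepsilon+N^2/R\le2N\varepsilon$, for large $M$. On $\mathcal R$, applying (13) to each burst gives the first bound in (a).

In general, the endpoints of the bursts cut the window into at most $2N+1$ pieces. On each piece covered by some burst, apply (11) with $g$ equal to the largest value among the bursts in progress. The products of these values with the lengths of the pieces add up to at most $NM$. This gives the second bound in (a).

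For (b) with $A'=A$, require in addition to $\mathcal R$ that all agents be idle. With $A'=A\cup\{k\}$, require that all agents other than $k$ be idle, that $j(k)=j$, and that $\{k,j\}$ be an edge of the graph $G$ of agent $k$. In both cases the probability is at least $N^{-N}(\pi_0-2N\varepsilon)$ and the agents of $A$ move freely. In the second case, (14) with $\mathcal C=\{k,j\}$ gives (20).

For both schedules we can take $p_0=N^{-N}\pi_0/2$. ∎

We can now conclude. Consider $n_1=N(N-1)$ consecutive windows. By Assumption 2, some node $k_0$ is a root in at least $N-1$ of them. Define sets $A_0=\{k_0\}\subset A_1\subset\dots\subset A_{n_1}$ as follows. If $k_0$ is a root in window $l$ and $A_{l-1}\ne\mathcal V$, there are $j\in A_{l-1}$ and $k\notin A_{l-1}$ with $\int a_{kj}\,dt\ge\mu$ over that window, and we put $A_l=A_{l-1}\cup\{k\}$. Otherwise we put $A_l=A_{l-1}$. Then $A_{n_1}=\mathcal V$.

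These sets depend only on the network. Hence the events of Lemma 6(b) for the pairs $(A_{l-1},A_l)$ are independent, and their intersection $\mathcal S$ has probability at least $p_0^{n_1}$. Let $\Delta_0$ be the value of $\Delta$ at the start of the group. On $\mathcal S$, induction shows that at the end of window $l$
$$\Delta\le\bar\Lambda^l\Delta_0,\qquad \Delta_{A_l}\le l\,\bar\Lambda^le^{-\sigma M}\Delta_0.$$
Let $n_{\rm f}$ be the number of windows in which $\mathcal R$ fails. In all cases $\Delta$ is multiplied across the group by at most $e^X$, where
$$X=\ln n_1+n_1c_3\varepsilon M+c_3Mn_{\rm f}-\sigma M\mathbf 1_{\mathcal S}.$$
This variable is bounded uniformly in the network, and
$$\mathbb EX\le\ln n_1+M\big(n_1c_3(1+c_3)\varepsilon-\sigma p_0^{n_1}\big).$$
Choose $\varepsilon$ so small that the coefficient of $M$ is negative, then $m\ge n_0N^2/\varepsilon^2$, and finally $M$ so large that Lemma 6 applies and $\mathbb EX\le-\lambda n_1T-1$. Lemma 1 proves Propositions 2 and 3(i). ∎

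### C. Proof of Proposition 3(ii)

Without cut balance Lemma 3 is unavailable. We show instead that, at most time scales, the closed loop behaves as if the Laplacian were frozen at its local average. All design parameters are chosen afresh.

Let $\zeta=\operatorname{col}(x_2-x_1,\dots,x_N-x_1)$. During a burst, (10) gives
$$\zeta'=\mathcal H_\kappa(L(t))\zeta+\tilde r,\qquad \mathcal H_\kappa(L)=I\otimes S-\kappa\tilde L\otimes K_0C,\qquad |\tilde r|\le\frac{\bar\phi}{g}|\zeta|. \tag{21}$$
Denote by $\alpha(\cdot)$ the largest real part of the eigenvalues of a matrix, and put $\alpha_0(\varsigma)=\alpha(S-\varsigma K_0C)$. Triangularizing $\tilde L$ shows that $\alpha(\mathcal H_\kappa(L))$ is the maximum of $\alpha_0(\kappa\varsigma)$ over the eigenvalues $\varsigma$ of $\tilde L$. By (8),
$$(S-\varsigma K_0C)P+P(S-\varsigma K_0C)^*=-I+2(1-\operatorname{Re}\varsigma)PC^TCP.$$
Evaluate this on a left eigenvector $v$, and use $|CPv|^2\le\beta\,v^*Pv$. With $\sigma_1=1/(2\|P\|)$, we get
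$$\alpha_0(\varsigma)\le-\sigma_1\ \text{ if }\operatorname{Re}\varsigma\ge1,\qquad \alpha_0(\varsigma)\le\beta\ \text{ if }\operatorname{Re}\varsigma\ge0. \tag{22}$$
Put $\varepsilon=\sigma_1\rho/16$. Since $\alpha_0$ is continuous and $\alpha_0(0)=0$, there is $\delta>0$ such that $\alpha_0(\varsigma)\le\varepsilon$ for $|\varsigma|\le\delta$.

*Choice of the amplitudes.* Let $\mathcal L$ be the compact convex set of Laplacians with weights in $[0,\bar a]$. Let $\mathcal L_\mu$ be the compact subset on which all eigenvalues of $\tilde L$ have real part at least $\mu$. The set
$$\mathcal L'=\tfrac\rho2\operatorname{conv}\mathcal L_\mu+\big(1-\tfrac\rho2\big)\mathcal L$$
is compact and consists of Laplacians of connected graphs. By Proposition 1, there is $\mu'>0$ such that all eigenvalues of $\tilde L$ have real part at least $\mu'$ when $L\in\mathcal L'$.

Take $m_1\ge N\beta/\varepsilon$ and $\kappa_{ih}=\kappa_i$, where
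$$\kappa_1=1/\mu',\qquad \kappa_{i+1}=\max\{\kappa_i,\ 2N\bar a\kappa_i^2/\delta^2\}.$$
If an eigenvalue of $\tilde L$ satisfies $\kappa_i|\varsigma|>\delta$, Proposition 1 gives $\kappa_{i'}\operatorname{Re}\varsigma\ge1$ for all $i'>i$. So each eigenvalue has $\alpha_0(\kappa_i\varsigma)>\varepsilon$ for at most one index $i$. Together with (22), this yields
$$\frac1{m_1}\sum_{i=1}^{m_1}\alpha(\mathcal H_{\kappa_i}(L))\le\begin{cases}2\varepsilon,&L\in\mathcal L,\\ -\sigma_1,&L\in\mathcal L'.\end{cases} \tag{23}$$

*Estimate of one step.* For an $n\times n$ matrix, the Schur form gives the standard bound
$$\|e^{\theta\mathcal H}\|\le e^{\theta\alpha(\mathcal H)}\sum_{l<n}\frac{(2\theta\|\mathcal H\|)^l}{l!}.$$
We can therefore fix a large $\theta$ such that $\|e^{\theta\mathcal H}\|\le e^{\theta(\alpha(\mathcal H)+\varepsilon)}$ for all $\mathcal H=\mathcal H_{\kappa_i}(L)$ with $L\in\mathcal L$ and $i\le m_1$.

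Let $M\in\theta\mathbb N$. Let $\mathcal P_h$ be the partition of the window into $R^hM/\theta$ equal intervals, and let $L_h(t)$ be the average of $L$ on the interval of $\mathcal P_h$ containing $t$. A burst of level $h$ consists of $M/\theta$ intervals of $\mathcal P_h$, called steps. Each step has scaled length $\theta$ and consists of $R$ intervals of $\mathcal P_{h+1}$.

Consider one step, with scaled time restarted at zero. Let $\bar{\mathcal H}=\mathcal H_\kappa(L_h)$, and let $E$ be the mean of the Frobenius norm $\|L_{h+1}-L_h\|_F$ over the step. The function
$$\Theta(\tau)=\int_0^\tau\big(\mathcal H_\kappa(L)-\bar{\mathcal H}\big)$$
vanishes at $0$ and at $\theta$. Since $L$ and $L_{h+1}$ have the same integral on each interval of $\mathcal P_{h+1}$, we have $\|\Theta\|\le c'(E+1/R)$. Here and below, $c'$ and $c_4$ may depend on $\theta$ and $\kappa_{m_1}$, but not on $m_2$, $R$ or $M$.

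Variation of constants in (21) and an integration by parts give
$$\zeta(\theta)-e^{\theta\bar{\mathcal H}}\zeta(0)=\int_0^\theta e^{(\theta-\tau)\bar{\mathcal H}}\big(\bar{\mathcal H}\Theta\zeta-\Theta\zeta'+\tilde r\big)\,d\tau.$$
On the step, $|\zeta|+|\zeta'|\le c'|\zeta(0)|$, and $\alpha(\bar{\mathcal H})\ge-c'$. Therefore
$$|\zeta(\theta)|\le\exp\Big(\theta\big[\alpha(\bar{\mathcal H})+\varepsilon+c_4(E+1/R+1/g)\big]\Big)|\zeta(0)|. \tag{24}$$

*Averaging over the draws.* Given $h$, a uniformly chosen step of the burst is uniform in $\mathcal P_h$ and independent of $i$. By Assumption 4, on at least a fraction $\rho/2$ of the intervals of $\mathcal P_h$ we have $L(t)\in\mathcal L_\mu$ for at least a fraction $\rho/2$ of the time. On these intervals $L_h\in\mathcal L'$. By (23),
$$\mathbb E\,\alpha(\bar{\mathcal H})\le-\sigma_1\rho/2+2\varepsilon=-6\varepsilon.$$
The partitions are nested, so the increments $L_{h+1}-L_h$ are orthogonal in $L^2$ of the window. Hence
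$$\sum_{h=1}^{m_2}\frac1T\int\|L_{h+1}-L_h\|_F^2\,dt\le\max_{L\in\mathcal L}\|L\|_F^2,$$
and the Cauchy–Schwarz inequality gives $\mathbb E\,E\le c/\sqrt{m_2}$. Note also that $g\ge R$. Fix $m_2$ and $R$ so that $c_4(c/\sqrt{m_2}+2/R)\le\varepsilon$. The bracket in (24) then has expectation at most $-4\varepsilon$.

Across the window, $\Delta$ is multiplied by at most $e^X$, where $X$ is $\ln(cg^{d-1})$ plus the sum of the exponents in (24) over the steps. This variable is bounded uniformly in the network, and
$$\mathbb EX\le-4\varepsilon M+(d-1)\ln(MR^{m_2}/T)+c.$$
For large $M$, Lemma 1 applies with $n_1=1$. ∎

### D. Limits of the results

Randomness is indispensable in Proposition 2, even if unlimited memory and communication are allowed. Define the *view* of an agent as its own past trajectory, the past weights of its incoming links, and the views of the agents at the other end of those links at the times when the links were present. In a *deterministic protocol*, each agent's input is a function of time and of its view, and this determines a unique solution. We assume that an agent that has never had an incoming link applies no input.

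**Proposition 4.** *Let $N=3$, $d=1$ and $s(w)=\bar\phi w$ with $\bar\phi T>\ln2$. For every deterministic protocol, every initial state and every $n$, there is a network satisfying Assumption 2 with $\mu=T/2$, with weights in $\{0,1\}$ and dwell time $T/2$, such that*
$$\Delta(nT)\ge(e^{\bar\phi T}/2)^n\Delta(0).$$
*If an agent's input vanishes whenever it has no incoming link, as in (2), a single network serves for all $n$.* ◁

*Proof.* Suppose the network has been chosen on the first $l\le n$ windows. Let $\hat w_k$ be the value that $w_k(nT)$ would take if $k$ had no incoming link after time $lT$. It depends only on the view of $k$ at time $lT$. The quantity $\operatorname{osc}_{\mathcal V}\hat w$ equals $e^{\bar\phi nT}\Delta(0)$ for $l=0$, and it equals $\Delta(nT)$ for $l=n$.

For $l<n$, let $k,j$ be distinct nodes attaining $\operatorname{osc}_{\mathcal V}\hat w$, and let $k'$ be the third node. In the first half of the next window use only the link $k\to k'$. In the second half use either only $k\to j$ or only $j\to k$. Both choices comply with Assumption 2.

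The first choice leaves $\hat w_k$ unchanged, and the second leaves $\hat w_j$ unchanged. The view of $k'$ is the same in both cases, and so is the new value of $\hat w_{k'}$. This value is at distance at least $|\hat w_k-\hat w_j|/2$ from one of $\hat w_k,\hat w_j$. Hence one of the two choices reduces $\operatorname{osc}_{\mathcal V}\hat w$ by at most a factor $2$, which proves the inequality.

Under the last hypothesis, $\hat w_k=e^{\bar\phi(n-l)T}w_k(lT)$, so the choices can be made independently of $n$. ∎

In particular, every realization of a random schedule is defeated, for these agents, by some network. The network must therefore not know the draws in advance.

Finally, Assumption 3 cannot be removed from Proposition 3(i).

**Proposition 5.** *Let $N=3$, $d=1$ and $s(w)=4w$. Let the gains in (3) be any random locally integrable functions of time, generated independently of the network. There is a network satisfying Assumption 2 with $T=2$, $\mu=1/2$ and $\bar a=1$, switching only at integer times, for which the solution from $w(0)=(0,1,1)$ satisfies $\Delta(n)\to\infty$ almost surely.* ◁

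*Proof.* Let $\vartheta_0,\vartheta_1,\dots$ be independent, uniform in $[0,1/2]$, and independent of the gains. On $[n,n+1)$ with $n$ even, let the only nonzero weights be $a_{21}=1-\vartheta_n$ and $a_{23}=\vartheta_n$. For $n$ odd, exchange the roles of nodes $2$ and $3$. Assumption 2 holds, and $w_1\equiv0$. For $n$ even, with $\gamma=\exp(-\int_n^{n+1}K_2)$,
$$w_2(n+1)=e^4\big(\gamma w_2(n)+(1-\gamma)\vartheta_nw_3(n)\big),\qquad w_3(n+1)=e^4w_3(n).$$
For real $a,b$, not both zero,
$$\mathbb E|a+b\vartheta_n|^{-1/2}\le4\max\{|a|,|b|\}^{-1/2}.$$
For $|b|\ge|a|$ this follows from $2\int_{-1/4}^{1/4}|v|^{-1/2}dv=4$. For $|b|<|a|$ it follows from $|a+b\vartheta_n|\ge|a|/2$.

Let $Y_n=\min\{|w_2(n)|,|w_3(n)|\}^{-1/2}$. Condition on the gains and on $\vartheta_0,\dots,\vartheta_{n-1}$, and use $\max\{|\gamma|,|1-\gamma|\}\ge1/2$. For either parity of $n$ we obtain
$$\mathbb EY_{n+1}\le e^{-2}(1+4\sqrt2)\,\mathbb EY_n\le0.91\,\mathbb EY_n.$$
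Thus $\sum_nY_n<\infty$ and $\Delta(n)\to\infty$ almost surely. By Fubini's theorem, almost every fixed sequence $(\vartheta_n)$ gives a network with the stated property. ∎

## V. Conclusions

Identical Lipschitz agents in prime form can be synchronized through scalar outputs, almost surely and at any exponential rate, under uniform joint connectivity. The coupling is linear and memoryless, with link gains drawn independently by agents that share a clock, and the network must not depend on the draws. Deterministic protocols that leave isolated agents uncontrolled cannot achieve this. With summed measurements and shared draws, the same conclusion holds for cut-balanced uniformly jointly connected networks, and for directed networks with a uniform spectral gap during a positive fraction of each window.

These are existence results. The gains produced by the proofs are very large, the order $p$ in (5) is small, and we have not tried to optimize either. We do not know whether Proposition 3 remains true without shared draws.
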